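# A uniform gap between cost functions and Bayes-optimal performance in a discrete space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direction with components $\pm1$ is to be learned from $\alpha N$ unlabelled patterns in $N$ dimensions. We prove the replica formula of Copelli, Van den Broeck and Opper for the overlap $R_{bb}$ of the best binary estimator. We then show that learning with a cost function misses $R_{bb}$ by a positive constant, unless the patterns are shifted standard Gaussians or $R_{bb}\in\{0,1\}$. One constant serves for all temperatures and for all costs that depend on the candidate vector and its projections on the patterns. We assume no replica symmetry, and no additivity or regularity of the cost.

---

One lesson of the statistical mechanics of learning [1] is that a well designed cost function can replace Bayesian averaging. For continuous parameters, replica and message passing calculations produce potentials whose minimum performs as well as the posterior mean [2,3]. Copelli, Van den Broeck and Opper [4] asked whether this survives for binary parameters. They obtained a replica formula for the overlap $R_{bb}$ of the best binary estimator, found that the variationally optimal potential falls short of it, and suggested that a linear modulation of the patterns is the only exception. Their comparison assumes an additive cost with a replica symmetric ground state. This is a real restriction, since replica symmetry fails for the analogous variational solution of the binary perceptron [5].

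Rigorous work has since given the Gibbs overlap in supervised models [6], posterior marginals for log-concave priors [7], barriers for convex penalties [8], and the free energy of the binary perceptron with a bounded potential and unstructured patterns [9]. We know of no result that separates general costs on the hypercube from the Bayes bound. In this paper we first establish the formula for $R_{bb}$ (Theorem 1), taking [6] as an input. Our main result (Theorem 2) is a gap below $R_{bb}$ that is uniform over all costs, together with the complete list of exceptions.

Let $B$ be uniform on $\{\pm1\}^N$ and put $b=B/\sqrt N$. Given $B$, the $p=\alpha N$ patterns $\xi^\mu$ are independent, with density $L(b\cdot\xi)$ relative to the standard Gaussian measure, where $L=\mathcal N e^{-U}$. As in [10], the components orthogonal to $B$ are thus exactly Gaussian; we do not impose the constraint $\xi\cdot\xi=N$ written in [4]. Let $A$ be the matrix with rows $\xi^\mu/\sqrt N$, and let $t=AB$. With $Z$ standard normal, define
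$$L_q(\omega)=\mathbb E\,L(\omega+\sqrt{1-q}\,Z),\qquad g_q=L_q'/L_q .$$
We make two assumptions.

- **(H1)** $L$ is continuous almost everywhere, is not almost everywhere constant, and satisfies $L(t)\le Ce^{\theta t^2/2}$ for some $\theta<1$.
- **(H2)** $g_q'$ and $g_q''$ are bounded, locally uniformly in $q\in(0,1)$.

Both hold for a nonconstant $U(t)=at^2/2+U_0(t)$, where $a>-1$ and $U_0$ is the sum of a Lipschitz function and a bounded, almost everywhere continuous one. Indeed, $g_q'$ and $g_q''$ are then given by cumulants of a Gaussian tilted by $e^{-U_0}$, and these are bounded uniformly in its center. Both also hold for $L=2\cdot1_{t>0}$, the binary perceptron with the labels absorbed into the patterns.

We write $\langle x,y\rangle=x\cdot y/N$ for vectors of any length, and $|x|$ for the Euclidean norm. Limits are in probability, as $N\to\infty$ with the other parameters fixed. Estimates on random quantities hold with probability tending to one. The constants $C,c>0$ depend only on $U$ and $\alpha$, and we ignore rounding.

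A *cost function* is a Hamiltonian
$$\mathcal H(J)=F(AJ,J),\qquad J\in\{\pm1\}^N, \tag{1}$$
where $F$ is any measurable function with values in $(-\infty,\infty]$. It may depend on $N$, $\alpha$ and $U$. The estimate $\hat J$ is drawn with probability proportional to $e^{-\beta\mathcal H}$. If $\beta=\infty$, or if $\mathcal H\equiv\infty$, it is uniform among the minimizers. The potentials of [4] are the case $F(\lambda,J)=\sum_\mu V(\lambda^\mu)$.

We begin with Gibbs learning, in which $J$ is a sample from the posterior. For $q\in[0,1]$ put $\Psi_L(q)=\mathbb E\,(L_q\ln L_q)(\sqrt q\,Z)$ and
$$\Phi(q)=\inf_{r\ge0}\Big\{\mathbb E\ln\cosh(r+\sqrt r\,Z)-\frac{r(1+q)}2\Big\}+\alpha\Psi_L(q). \tag{2}$$
Call $\alpha$ *regular* if this continuous function has a unique maximizer, and denote the maximizer by $R_G$. The function $\Psi_L$ is strictly increasing by Jensen's inequality, so two maximizers would give two slopes of the convex function $\alpha\mapsto\max\Phi$. Hence all but countably many loads are regular. From now on $\alpha$ is regular. Using only (H1), we show that a posterior sample satisfies
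$$|\langle J,B\rangle|\to R_G. \tag{3}$$

The input is Theorem 2 of [6], in the following special case. *Let standard Gaussian patterns carry labels $y\in\{0,1\}$, with $\mathbb P(y\,|\,\xi,B)=p_yL^y(b\cdot\xi)$, where the $L^y$ are normalized densities that are continuous almost everywhere. Then (3) holds for the labelled data, with $\Psi_L$ replaced by $\sum_yp_y\Psi_{L^y}$ in (2), whenever the maximizer is unique.*

To remove the labels, we show that a little side information is worth no more than a few extra patterns. The chain rule step is the one familiar from the pinning lemma [11]. For an observation $\mathcal D$ of $B$, let
$$M_j(\mathcal D)=\mathbb E\,\big|\mathbb E[b^{\otimes j}\,|\,\mathcal D]\big|^2 .$$
This is the $j$th moment of the Gibbs overlap, and it increases when more is observed. By (H1), $\mathbb E L(Z)^{1+\kappa}<\infty$ for some $\kappa>0$, and $L$ has a nonzero Hermite coefficient $a_k$ with $k\ge1$. Let $\mathcal D^+$ consist of $\mathcal D$ and $4n$ new patterns. Then, for any further observation $Y$,
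$$M_j(\mathcal D,Y)\le M_j(\mathcal D^+)+\frac Cn\,I(B;Y\,|\,\mathcal D),\qquad j\in\{2k,4k\}. \tag{4}$$

To prove (4), group the new patterns into quadruples $\Xi_1,\dots,\Xi_n$. The chain rule gives $\sum_iI(Y;\Xi_i|\mathcal D,\Xi_{<i})\le I(B;Y|\mathcal D)$. Choose the index $i$ of the smallest term and set $\mathcal D'=(\mathcal D,\Xi_{<i})$. Let $\rho_1$ and $\rho_2$ be the densities of $\Xi_i$, relative to Gaussian measure, given $(\mathcal D',Y)$ and given $\mathcal D'$. Then $\mathbb E\,\mathrm{KL}(\rho_1\|\rho_2)\le I(B;Y|\mathcal D)/n$. For a polynomial $P$ of degree at most $4k$ and of unit Gaussian $L^2$ norm,
$$\Big(\int P(\rho_1-\rho_2)\Big)^2\le 2\int(\sqrt{\rho_1}-\sqrt{\rho_2})^2\int P^2(\rho_1+\rho_2)\le C\,\mathrm{KL}(\rho_1\|\rho_2).$$
The last step uses Hölder's inequality, $\|\rho_i\|_{1+\kappa}\le\|L\|^4_{1+\kappa}$, and hypercontractivity. The Hermite component of $\rho_1-\rho_2$ of degrees $(k,k,0,0)$ or $(k,k,k,k)$ is an isometric copy of
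$$a_k^{j/k}\big(\mathbb E[b^{\otimes j}|\mathcal D',Y]-\mathbb E[b^{\otimes j}|\mathcal D']\big).$$
The mean square of the bracket is $M_j(\mathcal D',Y)-M_j(\mathcal D')$, so (4) follows by monotonicity. Its constant involves $L$ only through $k$, $\kappa$, a lower bound on $|a_k|$ and an upper bound on $\|L\|_{1+\kappa}$.

For small $\eta$, let $\tilde L=\min(L,\eta^{-1/2})$ and $\ell=\mathbb E\tilde L(Z)$. Let $\mathcal S_\alpha$ consist of $\alpha N/\eta$ Gaussian patterns, each labelled $1$ with probability $\eta\tilde L(b\cdot\xi)$. Then $L^1=\tilde L/\ell$, and
$$\mathbb E\,L^0\ln L^0\le\mathbb E(L^0-1)^2\le2\eta^{3/2}.$$
Write $L=\ell L^1+(1-\ell)L^{\rm r}$. As $\eta\to0$ we have $\ell\to1$ and $(1-\ell)\,\mathbb E L^{\rm r}\ln L^{\rm r}\to0$. A pattern of density $L'$ carries at most $\mathbb EL'\ln L'$ units of information about $B$.

Fix $\varepsilon>0$. Our data $\mathcal D_\alpha$ can be assembled from $\alpha N$ patterns of density $L^1$ and a binomial number of density $L^{\rm r}$. Take the latter as $Y$ and apply (4) with $\varepsilon N$ new patterns of density $L^1$. For small $\eta$, the set $\mathcal S_{\alpha+2\varepsilon}$ contains at least $(\alpha+\varepsilon)N$ such patterns.

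Conversely, mark each pattern of $\mathcal D_{\alpha-\varepsilon}$ with probability $(\tilde L/L)(b\cdot\xi)$, so that the marked patterns have density $L^1$. Let $Y$ consist of the marks and of $\alpha N/\eta$ patterns of density $L^0$. Then $\mathcal S_{\alpha-2\varepsilon}$ can be assembled from $(\mathcal D_{\alpha-\varepsilon},Y)$, and we apply (4) with $\varepsilon N$ new patterns of density $L$.

In both cases $Y$ carries information at most $o_\eta(1)N$. For large $N$ it follows that
$$M_j(\mathcal S_{\alpha-2\varepsilon})-\frac{o_\eta(1)}\varepsilon\le M_j(\mathcal D_\alpha)\le M_j(\mathcal S_{\alpha+2\varepsilon})+\frac{o_\eta(1)}\varepsilon .$$
For $\mathcal S_{\alpha'}$, the last term of (2) is $\alpha'\ell\Psi_{L^1}+O(\sqrt\eta)$, which tends uniformly to $\alpha'\Psi_L$. Let $N\to\infty$, then $\eta\to0$ along a sequence, and then $\varepsilon\to0$, avoiding the countably many values at which a maximizer is not unique. We get $M_j(\mathcal D_\alpha)\to R_G^j$ for $j=2k$ and $j=4k$, which proves (3).

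The center of mass of the Gibbs ensemble can now be defined without a symmetry breaking field. Write $q=R_G$. Let $M=\mathbb E[bb^{\mathsf T}|A]$ have eigenvalues $\chi_1\ge\chi_2\ge\dots$ and unit eigenvectors $u_i$, and let $Q$ be the overlap of two posterior samples. The conditional covariance operator of $bb^{\mathsf T}$ has squared Hilbert–Schmidt norm at most $\mathbb E[(Q^2-q^2)^2|A]$, which tends to zero by (3). Hence
$$(u_i\cdot b)(u_j\cdot b)-\chi_i\delta_{ij}\to0,\qquad i,j\le2,$$
and this forces $\chi_1\chi_2\to0$. Since $\operatorname{tr}M=1$ and $\operatorname{tr}M^2\to q^2$, we find $\chi_2\to0$ and $\chi_1\to q$.

Set $m^*=\pm\sqrt{Nq}\,u_1$, with the sign that makes $m^*\cdot B\ge0$. Let $x$ be computed from $A$ and independent randomness, with $|x|\le\sqrt N$. Its part $x^\perp$ orthogonal to $u_1$ satisfies $\mathbb E\langle x^\perp,B\rangle^2\le\mathbb E\chi_2$. Therefore, uniformly over such $x$,
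$$\langle x,B\rangle-\langle x,m^*\rangle\to0. \tag{5}$$

We next approximate $m^*$ by an explicit iteration. Assume $0<q<1$ and write $g=g_q$. Let $\omega$ be, given $t$, Gaussian with mean $qt$ and variance $q-q^2$. Put
$$\hat q=\alpha\,\mathbb Eg(\omega)^2,\qquad h=\hat qB_1+\sqrt{\hat q}\,Z .$$
In the notation of [4], $\hat q=\mathcal F^2(\sqrt{R_G})$. We will need three facts:
$$\mathbb E B_1\tanh h=\mathbb E\tanh^2h=q,\qquad \alpha\,\mathbb Eg'(\omega)^2\;\mathbb E\cosh^{-4}h\le1,\qquad \alpha\,\mathbb E[tg(\omega)-qg'(\omega)]=\hat q. \tag{6}$$

To obtain them, weight a Brownian motion $(\omega_s)_{s\le1}$ by $L(\omega_1)$. Then $(\omega_q,\omega_1)$ has the law of $(\omega,t)$, and $d\omega_s=g_s\,ds+d\mathcal W_s$ for a Brownian motion $\mathcal W$. Itô's formula gives $d\ln L_s=g_s\,d\mathcal W+\frac12g_s^2\,ds$ and $dg_s=g_s'\,d\mathcal W$. Thus $2\Psi_L'=\mathbb Eg^2$ and $2\Psi_L''=\mathbb Eg'^2$.

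Similarly, the function $\mathbb E\tanh(r+\sqrt rZ)=\mathbb E\tanh^2(r+\sqrt rZ)$ has derivative $\mathbb E\cosh^{-4}(r+\sqrt rZ)$. If $r(q)$ is its inverse, then $2\Phi'=\alpha\mathbb Eg^2-r(q)$. The first two facts in (6) are therefore $\Phi'(q)=0$ and $\Phi''(q)\le0$. The third follows by adding the identities
$$\mathbb E(\omega-qt)g=q(1-q)\mathbb Eg',\qquad \mathbb E(t-\omega)g=(1-q)\mathbb Eg^2 .$$

The iteration is approximate message passing [12,13], started from $h^0=\hat qB+\sqrt{\hat q}\,Z^0$ with an independent Gaussian vector $Z^0$. It uses $B$ and serves only as a device in the proof. Divide the rows and the columns into finitely many fixed blocks of size proportional to $N$. Let $S'$ and $\mathcal R'$ denote unions of column blocks and of row blocks. We allow any finite sequence of the operations
$$\begin{aligned}x&=1_{S'}\tanh h[y'],&\omega[x]&=Ax-c_xy',&c_x&=\tfrac{|S'|}N\,\mathbb E\tanh' h[y'],\\ y&=1_{\mathcal R'}\,g(\omega[x']),&h[y]&=A^{\mathsf T}y-d_yx',&d_y&=\tfrac{|\mathcal R'|}N\,\mathbb Eg'(\omega[x']).\end{aligned} \tag{7}$$
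Here $x'$ and $y'$ are earlier vectors, and $h^0$ may replace $h[y']$, in which case $c_x=0$. The expectations refer to the following limit law. On each block, the joint empirical law of the fields converges, together with its second moments, to
$$\omega[x]=\langle x,B\rangle t+G_x,\qquad h[y]=\nu_yB+G'_y,\qquad \nu_y=\tfrac{|\mathcal R'|}N\,\mathbb E[t\,g(\omega[x'])]-d_y\langle x',B\rangle. \tag{8}$$
Brackets here stand for their limits. The $G_x$ are centered Gaussians, independent of $t$, with covariance $\langle x,\tilde x\rangle-\langle x,B\rangle\langle\tilde x,B\rangle$. The $G'_y$ are centered Gaussians, independent of $(B,h^0)$, with covariance $\langle y,\tilde y\rangle$.

We recall the proof of (8) by Bolthausen's conditioning method [12], because we need the Gaussian vectors that it produces. Fix a column block $S$ and split $A=(X,W)$ into the columns in $S$ and those in $S^c$. Let $\mathcal I_0$ be generated by $B$, $h^0$, $XB_S$ and $WB_{S^c}$. Given $\mathcal I_0$, the matrices $X$ and $W$ are independent, and Gaussian on the orthogonal complements of $B_S$ and $B_{S^c}$.

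Split each $x$ into its parts on $S$ and $S^c$. Orthonormalize these parts in order of appearance, starting from $B_S$ and $B_{S^c}$, to get vectors $e$. Orthonormalize the $y$'s to get vectors $f$. (If a vector adds no new direction, add an arbitrary one.) Let $P'$ and $P$ project on the $e$'s and the $f$'s obtained so far. For the two initial directions put $z_e=\sqrt NAe$. For each later direction put
$$z_e=\sqrt NP^\perp Ae+P\tilde z,\qquad z'_f=\sqrt NP'^\perp A^{\mathsf T}f+P'\tilde z',$$
where $\tilde z$ and $\tilde z'$ are new auxiliary standard Gaussian vectors.

Given the past, $A$ has the law of $\bar A+P^\perp\tilde AP'^\perp$, where $\tilde A$ has independent $N(0,1/N)$ entries and $\bar A=AP'+PAP'^\perp$. Hence the later $z_e$ and the $z'_f$ are independent standard Gaussian vectors. The same argument applies to $W$ when $X$ is revealed at the start. So *the later $z_e$ with $e$ supported on $S^c$, and the restrictions of the $z'_f$ to $S^c$, are jointly independent of $(\mathcal I_0,X)$.* Since $P\tilde z$ and $P'\tilde z'$ have norms of order one, we have in operator norm
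$$\bar A=\frac1{\sqrt N}\Big(\sum_ez_ee^{\mathsf T}+\sum_ff\,z_f'^{\mathsf T}\Big)+o(1). \tag{9}$$

We claim that, up to errors of norm $o(\sqrt N)$,
$$\omega[x]=\sum_e\frac{e\cdot x}{\sqrt N}\,z_e,\qquad h[y]=\nu_yB+\sum_f\frac{f\cdot y}{\sqrt N}\,z'_f. \tag{10}$$
Suppose this holds for the earlier fields. The law of large numbers, which is uniform in the bounded coefficients, and Gaussian integration by parts give $\langle z'_f,x\rangle=c_x\,f\cdot y'/\sqrt N+o(1)$. The second sum in (9) therefore contributes $c_xy'$ to $Ax=\bar Ax$, which proves the first formula.

For the second, rotate the two initial directions so that one of them is $b$. Then $z_b=t$, and all other $z_e$ are Gaussian and independent of $t$. In the same way,
$$\langle z_e,y\rangle=d_y\,e\cdot x'/\sqrt N+\nu_y1_{e=b}+o(1),$$
so the first sum in (9) contributes $d_yx'+\nu_yB$ to $A^{\mathsf T}y$. This proves (10), and (8) follows.

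The iteration without masks is
$$m^s=\tanh h^s,\qquad\omega^s=\omega[m^s],\qquad g^s=g(\omega^s),\qquad h^{s+1}=h[g^s].$$
By (6) and (8), each $h^s$ has the limit law of $h$, and each $\omega^s$ that of $\omega$. Let $\Gamma(x)=\alpha\mathbb Eg(\omega)g(\omega')$ for two copies of $\omega$ that are jointly Gaussian given $t$, with covariance $x-q^2$. Let $\Lambda(\hat x)=\mathbb E\tanh h\tanh h'$ for two copies of $h$ that are jointly Gaussian given $B_1$, with covariance $\hat x$. Induction on (8) gives, for $s<s'$,
$$\langle m^s,m^{s'}\rangle\to q_s,\qquad\langle g^s,g^{s'}\rangle\to\Gamma(q_s),\qquad q_0=q^2,\quad q_{s+1}=\Lambda(\Gamma(q_s)). \tag{11}$$

Hermite expansion shows that $\Gamma$ is convex on $[q^2,q]$, and strictly increasing unless $g$ is constant. It also shows that $\Lambda$ is strictly convex and increasing on $[0,\hat q]$. The map $\Lambda\circ\Gamma$ fixes $q$, and its slope there is at most one by (6). If $g$ is not constant, we conclude that $q_s$ increases strictly to $q$. If $g$ is constant, then $q_1=q$.

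The center of mass behaves like an infinitely late iterate:
$$\langle m^s,m^*\rangle\to q_s,\qquad\text{and hence}\qquad |m^s-m^*|^2/N\to2(q-q_s). \tag{12}$$
We prove this by comparing cavity fields, as Chen and Tang did for the Sherrington–Kirkpatrick model [14]. Here the cavity equations for $m^*$ will come from its optimality. The case $s=0$ holds because $Z^0$ is independent of $(A,B)$.

For the induction step, cut both the rows and the columns into $1/\delta$ equal blocks. Write $\approx$ for equality up to an error that vanishes as $N\to\infty$ and then $\delta\to0$. For vectors, the error is measured in mean square per component. By (5), a vector $x$ computed from $A$ with $\langle x,x\rangle\approx\langle x,B\rangle\approx q$ satisfies $x\approx m^*$. This remains true if $x$ also uses a bounded number of signs that depend on $B$, since (5) applies to each choice of those signs.

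Delete a row block $\mathcal R$ and a column block $S$. What remains is an instance of our model with density $L_{1-\delta}(\sqrt{1-\delta}\;\cdot)$. This density satisfies (H1), and its function $\Psi$ is $\Psi_L((1-\delta)\,\cdot)$. Discard a further fraction at most $\delta$ of the rows to make the load regular. Let $\hat m^{\mathcal RS}$ be the vector $m^*$ of this instance, extended by zero on $S$. Its potential (2) tends uniformly to $\Phi$ as $\delta\to0$, so the criterion just given shows $\hat m^{\mathcal RS}\approx m^*$. Define
$$\hat g^S=g(A\hat m^{\mathcal RS})\ \text{ on each }\mathcal R,\qquad \hat h=A^{\mathsf T}\hat g^S\ \text{ on each }S.$$

Run (7) also with $S$ masked, and with both $\mathcal R$ and $S$ masked, and indicate the masks by superscripts. The recursion (8) is continuous in $\delta$, so on every block the fields of these runs are $\approx$ the unmasked fields. The correction terms in (7) vanish on masked blocks. Thus $\omega^{s,\mathcal RS}=Am^{s,\mathcal RS}$ on $\mathcal R$, and $h^{s+1,S}=A^{\mathsf T}g^{s,S}$ on $S$.

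Condition on $B$, $h^0$ and the rows outside $\mathcal R$. For $x$ among $1_SB$, $\hat m^{\mathcal RS}$ and $m^{s,\mathcal RS}$, the values $(Ax)_\mu$ are then independent across $\mu\in\mathcal R$, with exactly the first law in (8). By the induction hypothesis, $\langle\hat m^{\mathcal RS},m^{s,\mathcal RS}\rangle\approx q_s$. Summing over $\mathcal R$ gives
$$\langle\hat g^S,\hat g^S\rangle\approx\hat q,\qquad\langle\hat g^S,g^{s,S}\rangle\approx\Gamma(q_s),\qquad \frac{XB_S\cdot\hat g^S}{|S|}\approx\hat q .$$
For the last relation, note that $(XB_S)_\mu$ is $\delta t_\mu$ plus a Gaussian whose covariance with $(A\hat m^{\mathcal RS})_\mu$ is $-\delta\langle\hat m^{\mathcal RS},B\rangle$. Integrate by parts and use (6).

Both $\hat g^S$ and $g^{s,S}$ are functions of $(B,h^0,W)$, so they are independent of the Gaussian part of $X$. Hence, up to $\approx$, the pair $(\hat h,h^{s+1})$ has a Gaussian empirical law given $B$, with means $\hat qB$, variances $\hat q$ and covariance $\Gamma(q_s)$. The criterion gives $\tanh\hat h\approx m^*$. It follows that $\langle m^*,m^{s+1}\rangle\approx\Lambda(\Gamma(q_s))=q_{s+1}$. Neither side depends on $\delta$, and (12) is proved.

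Letting $s\to\infty$ in (12) shows that the components $B_im_i^*$ have the limit law of $\tanh(\hat q+\sqrt{\hat q}\,Z)$, as predicted in [4]. By (5), a binary estimator has absolute overlap at most $N^{-1}\sum_i|m_i^*|+o(1)$, with equality for $J_{bb}=\operatorname{sign}u_1$. Since $\tanh h=\mathbb E[B_1|h]$, we have $\mathbb E|\tanh h|=\mathbb E B_1\operatorname{sign}h$. This gives the formula of [4], with its branch selected by (2).

**Theorem 1.** *Assume (H1) and (H2), and let $\alpha$ be regular. Every binary estimator satisfies $|\langle J,B\rangle|\le R_{bb}+o(1)$, and $|\langle J_{bb},B\rangle|\to R_{bb}$, where*
$$R_{bb}=1-2H(\sqrt{\hat q}),\qquad H(x)=\mathbb P(Z>x). \tag{13}$$

For $R_G=0$ and $R_G=1$ we read $\hat q=0$ and $\hat q=\infty$. The first case follows from (5). In the second, $|u_1\cdot b|\to1$, so $J_{bb}$ agrees with $\pm B$ outside $o(N)$ sites.

We are now in a position to compare $R_{bb}$ with what a cost function can achieve.

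**Theorem 2.** *Assume (H1) and (H2). Let $\alpha$ be regular with $0<R_G<1$, and suppose that $U$ is not almost everywhere affine. Then there is $\Delta=\Delta(U,\alpha)>0$ such that*
$$\lim_{N\to\infty}\ \sup_{F,\ 0<\beta\le\infty}\ \mathbb P\big(|\langle\hat J,B\rangle|\ge R_{bb}-\Delta\big)=0, \tag{14}$$
*where the supremum runs over all cost functions (1). The same holds if $(F,\beta)$ is selected, after seeing the patterns, from a fixed list of at most $e^{\Delta N}$ pairs. Conversely, if $U$ is affine or $R_G\in\{0,1\}$, some potential attains $R_{bb}$.*

The proof uses a single property of (1). Given $A$ and $\hat J_{S^c}=K$, the block $\hat J_S$ has a law of the form
$$\pi(\,\cdot\,|X,K,WK), \tag{15}$$
so it sees $W$ only through the vector $WK$. We will isolate a Gaussian perturbation of size $\tau$ that randomizes a fraction of order $\tau$ of the optimal signs in $S$. The vector $WK$ is noisy and reveals only $O(\tau^2)$ information per site about this perturbation. For small $\tau$, the block cannot follow the optimal signs.

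Replacing $F(\lambda,J)$ by $F(-\lambda,-J)$ reverses $\hat J$, so we may drop the absolute value in (14). Gaussian smoothing is injective, so $g$ is not constant. We choose $\tau$ small, then $\epsilon$ small, then $T$ large and $\Delta$ small. The constants $C,c$ depend on none of these. Fix a column block $S$ of size $n=\delta N$, where $\delta=\tau^4$.

A tiny change of the matrix will keep all Gaussian laws nondegenerate. On the orthogonal complement of $B_{S^c}$, write
$$W=\sqrt{1-N^{-2}}\,W^\circ+N^{-1}W'',$$
with $W^\circ$ and $W''$ independent Gaussian matrices, and set $W^\circ B_{S^c}=WB_{S^c}$. Run the unmasked iteration on $(X,W^\circ)$ up to $h^{T+1}$. This matrix has the same joint law with $B$ as $A$ has, and lies within $O(1/N)$ of $A$ in operator norm. The iteration is Lipschitz, so (12) remains valid.

Let $\mathcal I$ be generated by $\mathcal I_0$, by $X$, by the matrix–vector products of this run, and by all auxiliary Gaussian vectors. Put $\bar W=\mathbb E[W|\mathcal I]$. Then $\|X\|,\|\bar W\|\le C$, and $\bar W$ is given by the $S^c$ columns of (9).

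By (11), the limiting Gram matrices of $(B,m^0,\dots,m^T)$ and of $(g^0,\dots,g^T)$ are nonsingular. Indeed, after projecting out $B$ in the first case, each is a Brownian covariance matrix plus a positive diagonal. The Gram–Schmidt coefficients therefore converge. Define the vector $w$, and the sign vector $K_0$ on $S^c$, by inserting the limiting coefficients into the expressions (10) for $\omega[1_{S^c}m^T]$ and $\operatorname{sign}h^{T+1}_{S^c}$. Then $K_0$ differs from $\operatorname{sign}h^{T+1}_{S^c}$ at $o(N)$ sites. Up to errors $o(\sqrt N)$,
$$\omega^T=w+Xm^T_S-\delta(1-q)g^{T-1},\qquad \bar WK_0=\tilde w+c_0\,g^T. \tag{16}$$
The first relation is (7). The second follows from (9) and integration by parts, as in the proof of (10). In it, $\tilde w=\sum_e a_ez_e$ runs over directions supported on $S^c$, with $a_e=\lim e\cdot K_0/\sqrt N$ and $\sum a_e^2\le1$. The number $c_0$ is $2(1-\delta)$ times the density of $h$ at zero, so $c_0\le C$.

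We now isolate the perturbation. Apart from an $\mathcal I_0$-measurable term, $w$ equals $vz$, where $z$ is a standard Gaussian vector and $v^2=(1-\delta)(q-q^2)$. Let $\zeta=\tau z+\sqrt{1-\tau^2}\,z''$, with one more auxiliary Gaussian vector $z''$. Gaussian regression and the independence statement preceding (9) give
$$w=w_0+\tau v\zeta,\qquad\tilde w=\tilde w_0+\tau\rho\,\zeta,\qquad|\rho|\le1,$$
where $\zeta$ is independent of $(\mathcal I_0,X,K_0,w_0,\tilde w_0)$.

Put $D=\operatorname{diag}g'(w_0)$. Split $\zeta=\zeta_\parallel+\zeta_\perp$ into its parts along and orthogonal to the column space of $DX$. That space has dimension at most $n$, so $|\zeta_\parallel|^2\le2n$. Let $\mathcal G\subset\mathcal I$ be generated by $(\mathcal I_0,X,K_0,w_0,\tilde w_0,\zeta_\perp)$. Given $\mathcal G$, the vector $\zeta_\parallel$ is still standard Gaussian in its space.

*The optimal signs in $S$ are unpredictable given $\mathcal G$.* Apply (8) to the additional vector $y=g(\omega[1_{S^c}m^T])$, whose field on $S$ is $X^{\mathsf T}y$. By (H2), $|y-g^T|^2\le C\delta N$ and $|\nu_y-\hat q|\le C\sqrt\delta$. Hence
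$$|h_S^{T+1}-X^{\mathsf T}g(w)|\le C\tau^2\sqrt n .$$
The Taylor remainder $r=g(w)-g(w_0)-\tau vD\zeta$ has $|r|^2\le C\tau^4N$ and is independent of the Gaussian part of $X$. So the part of $X^{\mathsf T}r$ orthogonal to $B_S$ has norm at most $C\tau^2\sqrt n$. Its coefficient along $B_S$, namely $XB_S\cdot r/n$, tends to a constant $\nu$ by the law of large numbers. With the $\mathcal G$-measurable vector $a=X^{\mathsf T}g(w_0)+\nu B_S$, we obtain
$$\tilde h:=a+\tau vX^{\mathsf T}D\zeta_\parallel,\qquad|h_S^{T+1}-\tilde h|\le C\tau^2\sqrt n,\qquad|h_S^{T+1}-a|\le C\tau\sqrt n. \tag{17}$$

The same decomposition of $X$ shows that the numbers $B_ia_i$ have a Gaussian limit law. By (17), its mean and variance are within $C\tau$ of $\hat q$. Thus at least $c\tau n$ sites have $|a_i|\le\tau$. Also, uniformly in $i$,
$$(X^{\mathsf T}D^2X)_{ii}=N^{-1}\operatorname{tr}D^2+o(1)\ge c,$$
because $\mathbb Eg'(\omega)^2>0$ and the law of $w_0$ is close to that of $\omega$. Let $\mathcal E_0\in\mathcal G$ be the event that these two bounds hold and $\|X\|\le C$.

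For $J'\in\{\pm1\}^S$, let $d(J')$ be the distance from $\tilde h$ to the orthant $\{x:x_iJ'_i\ge0\text{ for all }i\}$. On $\mathcal E_0$, each site with $|a_i|\le\tau$ contributes at least $c\tau^2$ to $\mathbb E[d(J')^2|\mathcal G]$. This expectation is therefore at least $c\tau^3n$. Moreover, $d(J')$ is $C\tau$-Lipschitz in $\zeta_\parallel$. Gaussian concentration gives a constant $c_1>0$ such that, on $\mathcal E_0$ and for every $J'$,
$$\mathbb P(J'\in\mathcal Y\,|\,\mathcal G)\le e^{-c\tau n},\qquad\mathcal Y=\{J':d(J')\le c_1\tau^{3/2}\sqrt n\}. \tag{18}$$

*The vector $WK$ reveals little about $\zeta_\parallel$.* Consider first its conditional mean. The vector
$$\bar u=\tilde w_0+\tau\rho\,\zeta_\perp+c_0\,g(w_0+\tau v\zeta_\perp+X\tanh a)$$
is $\mathcal G$-measurable. For large $T$, (11) gives $|h_S^T-h_S^{T+1}|\le\tau\sqrt n$, so $|m_S^T-\tanh a|\le C\tau\sqrt n$ by (17). We also have $\delta|g^{T-1}|\le C\tau^2\sqrt n$ and $|\zeta_\parallel|^2\le2n$. Since $g$ is Lipschitz, (16) yields
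$$|\bar WK_0-\bar u|\le C\tau\sqrt n. \tag{19}$$

Consider next the noise. Given $\mathcal I$, the vector $WK$ is Gaussian with covariance
$$(1-N^{-2})\,\sigma_K^2P^\perp+N^{-2}s_K^2\,\mathrm{Id},\qquad\sigma_K^2=|P'^\perp K|^2/N,$$
where $s_K\in[\sigma_K,1]$ and $P$ has rank $T+1$. We claim that $\sigma_{K_0}$ tends to a limit $\sigma\ge c$, with a bound independent of $T$. This is the step that uses the binary nature of the estimate.

In the limit law, $\sigma^2/(1-\delta)$ is the squared $L^2$ distance from $\operatorname{sign}h^{T+1}$ to the span of $B,\tanh h^0,\dots,\tanh h^T$. Taking conditional expectations given $(B,h^1)$ can only reduce this distance. By (11), the noise in every $h^s$ with $s\ge2$ has the same correlation $\varrho=\Gamma(q^2)/\hat q$ with the noise in $h^1$. Here $\varrho<1$ because $\Gamma$ is strictly increasing, and $\varrho>0$ because $\mathbb E[g(\omega)|t]$ is a nonzero analytic function of $t$.

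On the event $B_i=1$, conditional expectation thus maps the span into that of the first three of the functions
$$1,\qquad\tanh h^1,\qquad\mathbb E[\tanh h^2|h^1],\qquad\mathbb E[\operatorname{sign}h^2|h^1],$$
and maps $\operatorname{sign}h^{T+1}$ to the fourth. As $h^1\to\infty$, the last three approach $1$ with nonzero errors. These are respectively of order $e^{-2h^1}$, of order $e^{-2\varrho h^1}$, and smaller than every exponential. The four functions are therefore linearly independent. They do not depend on $T$, and the claim follows.

Let $\mathcal K$ be the Hamming ball of radius $\epsilon N$ around $K_0$. For all $K\in\mathcal K$ we have
$$|\sigma_K-\sigma|\le3\sqrt\epsilon,\qquad|\bar W(K-K_0)|\le C\sqrt{\epsilon N}.$$
We compare the law of $WK$ given $\mathcal I$ with $\mathcal Q=N(\bar u,\sigma^2\mathrm{Id})$. The density of $N(x,s)$ relative to $N(0,1)$ has second moment $[s(2-s)]^{-1/2}e^{x^2/(2-s)}$. Apply this along each eigenvector of the covariance. The $T+1$ small eigenvalues contribute only a power of $N$ to the prefactor. By (19) and the Cauchy–Schwarz inequality, every $\mathcal I$-measurable function $\varphi:\mathbb R^p\to[0,1]$ satisfies
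$$\mathbb E[\varphi(WK)\,|\,\mathcal I]\le e^{C\tau^2n+C\epsilon N}\Big(\int\varphi\,d\mathcal Q\Big)^{1/2}. \tag{20}$$
This holds for all $K\in\mathcal K$ at once, on an event $\mathcal E\in\mathcal I$ of probability tending to one. We may take $\mathcal E\subset\mathcal E_0$. Neither event depends on $F$ or $\beta$.

*A nearly optimal $\hat J$ would predict the signs.* Suppose that $\langle\hat J,B\rangle\ge R_{bb}-\Delta$. By (5) and (12), outside an event of uniformly vanishing probability,
$$\frac2N\sum_{i:\ \hat J_i\ne\operatorname{sign}h_i^{T+1}}|m_i^{T+1}|\le\Delta+\sqrt{2(q-q_{T+1})}+o(1).$$
The limit law of $h^{T+1}$ does not depend on $T$ and has no atom at zero. For large $T$ and small $\Delta$, the sum therefore contains at most $\epsilon N/2$ sites, so $\hat J_{S^c}\in\mathcal K$. If $\epsilon$ is small in terms of $\tau$, the sum of $(h_i^{T+1})^2$ over any $\epsilon N$ sites is at most $\tau^4n$. Then (17) gives $d(\hat J_S)\le C\tau^2\sqrt n$, so $\hat J_S\in\mathcal Y$ when $\tau$ is small.

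It remains to bound the probability of this outcome. The ball $\mathcal K$, the matrix $X$ and the law $\mathcal Q$ are $\mathcal G$-measurable. We use (15), then (20), and finally Jensen's inequality given $\mathcal G$ together with (18):
$$\begin{aligned}\mathbb P(\mathcal E,\ \hat J_{S^c}\in\mathcal K,\ \hat J_S\in\mathcal Y)&\le\mathbb E\,1_{\mathcal E}\sum_{K\in\mathcal K}\pi(\mathcal Y|X,K,WK)\\&\le e^{C\tau^2n+C\epsilon N}\ \mathbb E\,1_{\mathcal E_0}\sum_{K\in\mathcal K}\Big(\int\pi(\mathcal Y|X,K,u)\,\mathcal Q(du)\Big)^{1/2}\\&\le\exp\Big\{N\Big[\epsilon\ln\frac e\epsilon+C\epsilon+C\tau^6-\frac c2\,\tau^5\Big]\Big\}.\end{aligned}$$
For small $\tau$ and then small $\epsilon$, the bracket is negative, and (14) follows. If $(F,\beta)$ is selected from a list, we also sum over the list in the first line. This adds $\Delta$ to the bracket, which stays negative for small $\Delta$.

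The exceptional cases are immediate. If $U(t)=-at$ up to a constant, the potential $V(\lambda)=-a\lambda$ is minimized by the clipped Hebb vector $\operatorname{sign}(a\sum_\mu\xi^\mu)$. Its overlap tends to $1-2H(|a|\sqrt\alpha)$, which equals (13) because $\hat q=\alpha a^2$. If $R_G\in\{0,1\}$, Gibbs learning attains $R_{bb}$ by (3). This completes the proof of Theorem 2. ∎

The linear modulation singled out in [4] is thus the only nontrivial case in which a cost function reaches the best binary vector. Replica symmetry breaking, a tuned temperature, hard constraints and couplings between the projections cannot close the gap. The result covers the Gaussian scenario of [10] with any variance other than one, and the binary perceptron, at all regular loads with $0<R_G<1$. Closing the gap requires inserting of order $N$ bits of information about the patterns into the cost. This order is sharp, since $N$ bits suffice to impose $J_{bb}$ as an external field. The proof does not give a useful numerical value of $\Delta$, and the exact best overlap within the class (1) remains to be found.
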